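\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Global Stability and Sharp Mean-Field Accuracy of Distributed Join-the-Idle-Queue with Exponential Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed Join-the-Idle-Queue (JIQ) lets many schedulers share a server farm with little communication. When the number of schedulers is proportional to the number $N$ of servers, the known delay formulas rest on an unproved independence assumption. We remove that assumption for JIQ with delete requests and for its power-of-$d$ variant, with Poisson arrivals and exponential service times. For every load $\lambda<1$, every fixed ratio of servers to schedulers and every fixed $d\ge1$, we prove that the mean-field equations are globally exponentially stable. It follows that the stationary mean-square error of the mean-field prediction is of exact order $1/N$, that the predicted mean response time is correct up to $O(1/N)$, and that any fixed number of servers are asymptotically independent.
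\end{abstract}

\section{Introduction}

\subsection{Motivation}

A large cloud service spreads its incoming tasks over many schedulers, none of which can afford to monitor every server. In distributed Join-the-Idle-Queue (JIQ) \cite{Lu11}, a server that runs out of work registers in the \emph{I-queue} of a random scheduler. A scheduler uses a registered server when it has one, and a random server otherwise. In the variant JIQ-Po$d$ of Wang, Feng and Cheng \cite{WFC}, the random server is replaced by the best of $d$ sampled servers.

The main theorems of \cite{WFC} give semi-closed formulas for the stationary state of a server when servers and schedulers grow in proportion. They are derived by assuming that the servers are independent in steady state. A footnote in \cite[Sec.~III]{WFC} identifies the obstacle to a proof: global convergence of the mean-field differential equations. Uniqueness of the equilibrium is not enough, since the equations might also have periodic orbits. The usual monotonicity argument does not apply either. A server waiting in one I-queue cannot join another, so I-queues compete for idle servers, and this negative feedback acts with a delay.

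\subsection{Contributions}

We work in the model of \cite{WFC}, which has Poisson arrivals, exponential service times, delete requests and a fixed ratio $r$ of servers to schedulers. Our results hold for all $\lambda\in(0,1)$, $r>0$ and $d\ge1$, with constants that depend on these three parameters.

Our first contribution is global exponential stability of the mean-field equations (Theorem~\ref{thm:ode}). We cut the feedback loop at the rate $b$ at which idle servers join an I-queue, and regard $b$ as a free input. The resulting system has $L^2$ gain at most one. It is also passive: starting from equilibrium, the deviations of $b$ and of the mean I-queue length have a nonnegative inner product. Together these two facts exclude sustained oscillation.

Our second contribution concerns the system with $N$ servers (Theorem~\ref{thm:N}). Its stationary state has mean-square distance of exact order $1/N$ from the equilibrium, and its bias is $O(1/N)$. Thus the formulas of \cite{WFC} hold with error $O(1/N)$, and asymptotic independence becomes a conclusion.

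\subsection{Related Work}

Lu et al.\ \cite{Lu11} introduced distributed JIQ and gave an approximate analysis. Mitzenmacher \cite{Mit16} derived fluid equations for the version without delete requests and studied them numerically. The closest work is \cite{WFC}, to which the model and the equilibrium formulas below are due. We know of no earlier proof of convergence to that equilibrium.

More is known when the number of schedulers stays fixed. Stolyar \cite{Sto15,Sto17} proved that waiting vanishes in the limit, and Foss and Stolyar \cite{FS17} treated one scheduler and general service times at loads below $1/2$. Van der Boor et al.\ \cite{BBL17} studied unequally loaded schedulers. Mukherjee and Stolyar \cite{MS19} analyzed a different non-monotone JIQ system, with one scheduler and servers that switch off. In our regime waiting does not vanish, and the whole distribution of I-queue lengths is part of the limiting state.

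Ying \cite{Ying16,Ying26} and Gast \cite{Gast17} obtained $O(1/N)$ error bounds for general mean-field models. Their results take stability of the limiting equations as a hypothesis. We follow their principle that exponential stability gives such bounds, but argue directly because our equations have unbounded coefficients.

Several tools are borrowed. Gain and passivity arguments come from feedback theory \cite{Zames}, and the passage from a square-integral bound to exponential decay is Datko's \cite{Datko}. Comparison with a whole family of stationary solutions follows Kruzhkov \cite{Kruzhkov}. Weighted $\ell^1$ potentials were used for the Power-of-$d$-Choices (Po$d$) algorithm in \cite{Mit96}. We use a Poisson representation in the sense of \cite{GC77}. Our passivity inequality was suggested by Rolski's theorem \cite{Rolski} that a fluctuating arrival rate increases the mean delay of a single-server queue.

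\subsection{Organization of the Paper}

Section~\ref{sec:model} states the model and the results. Section~\ref{sec:mf} proves global stability, Section~\ref{sec:finite} treats finite systems, and Section~\ref{sec:concl} concludes. The Appendix contains the proofs of well-posedness and of one elementary inequality.

\section{System Model and Main Results}\label{sec:model}

\subsection{Distributed JIQ and JIQ-Po$d$ Algorithms}

There are $N$ servers and $M=N/r$ schedulers. Put $\mu=r\lambda$.
\begin{itemize}
\item \emph{Task arrivals}: The schedulers receive independent Poisson streams of rate $\mu$.
\item \emph{Schedulers}: A scheduler whose I-queue is non-empty sends the task to a uniformly chosen member of it. Otherwise it samples $d$ servers independently and uniformly, and uses one with the fewest tasks, breaking ties uniformly. The case $d=1$ is JIQ.
\item \emph{Servers}: Buffers are infinite, service is first-in first-out, and service times are independent exponentials of mean $1$. A server that becomes idle joins a uniformly chosen I-queue. It leaves that I-queue as soon as it receives a task from any scheduler, by a delete request if necessary.
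\end{itemize}
The letters $C$ and $c$ denote positive constants that depend only on $(\lambda,r,d)$ and may change from line to line.

\subsection{Mean-Field Equations}

Let $s_i$ be the fraction of servers with at least $i$ tasks, and $u_j$ the fraction of I-queues with at least $j$ members, so that $s_0=u_0=1$. Write $q_i=s_i-s_{i+1}$, $p_j=u_j-u_{j+1}$ and $p=p_0$. The state is $x=((u_j)_{j\ge1},(s_i)_{i\ge2})$, and it determines
\begin{equation}\label{eq:defs}
m=\sum_{j\ge1}u_j,\qquad s_1=\Big(1-\frac mr\Big)^+,\qquad \sigma=s_1^d,\qquad \alpha=\frac{1-\sigma}{m},\qquad a=\mu p\alpha,
\end{equation}
with $\alpha=d/r$ at $m=0$. Let $\phi(s)=1+s+\dots+s^{d-1}$. When $m\le r$ we have $a=\lambda p\phi(s_1)\ge\lambda p$. This is the rate at which a given idle server receives tasks from schedulers with empty I-queues. The drift of the finite system is exactly the right side of
\begin{align}
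u_j'&=b\,p_{j-1}-(\mu+ja)p_j, && j\ge1,\label{eq:u}\\
s_i'&=\lambda p\,(s_{i-1}^d-s_i^d)-(s_i-s_{i+1}), && i\ge2,\label{eq:s}
\end{align}
where
\begin{equation}\label{eq:b}
b=rq_1=r-m-rs_2.
\end{equation}
We use the norm
\[
\|x\|=\sum_{j\ge1}|u_j|+\sum_{i\ge2}\rho^i|s_i|,\qquad \rho=\lambda^{-1/5}.
\]
A state is \emph{admissible} if $\|x\|<\infty$, $m\le r$, and all $p_j$ and $q_i$ are nonnegative. From each admissible state, \eqref{eq:u}--\eqref{eq:b} have a unique norm-continuous solution, and it stays admissible (Appendix~\ref{app:wp}).

To describe the equilibrium, put $\hat\phi=\phi(\lambda)$ and
\begin{equation}\label{eq:f}
g_j(p)=p\prod_{l=1}^j\frac{r(1-\lambda^dp)}{r+lp\hat\phi},\qquad f(p)=\sum_{j\ge0}g_j(p).
\end{equation}
By Lemma~\ref{lem:eq} below, $f(p)=1$ has exactly one root $\hat p\in(0,1)$. Define $\hat x$ by
\[
\hat p_j=g_j(\hat p),\qquad \hat s_1=\lambda,\qquad \hat s_i=\lambda\hat p\,\hat s_{i-1}^d\quad(i\ge2).
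\]
A hat always denotes the value of a quantity at $\hat x$.

\subsection{Main Results}

Fix any $\lambda\in(0,1)$, $r>0$ and integer $d\ge1$.

\begin{theorem}\label{thm:ode}
Every solution of \eqref{eq:u}--\eqref{eq:b} with an admissible initial state satisfies
\[
\|x(t)-\hat x\|\le Ce^{-ct}\|x(0)-\hat x\|,\qquad t\ge0.
\]
\end{theorem}

\begin{theorem}\label{thm:N}
For all positive integers $N,M$ with $N/M=r$, the system is positive recurrent. Its stationary state $x^N$ satisfies
\begin{equation}\label{eq:mse}
\frac cN\le \E\|x^N-\hat x\|^2\le\frac CN
\end{equation}
and
\begin{equation}\label{eq:bias}
\sum_{j\ge0}|\E p_j^N-\hat p_j|+\sum_{i\ge1}|\E s_i^N-\hat s_i|\le\frac CN.
\end{equation}
\end{theorem}

As in \cite{WFC}, say that a server is in state $i\ge1$ if it holds $i$ tasks, and in state $(0,j)$ if it belongs to an I-queue of size $j$. Put $\hat q_{(0,j)}=j\hat p_j/r$.

\begin{corollary}\label{cor:main}
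Let $N\to\infty$ with $(\lambda,r,d)$ fixed.
\begin{enumerate}
\item For fixed server states $z_1,\dots,z_n$, the stationary probability that servers $1,\dots,n$ are in these states is $\prod_l\hat q_{z_l}+O(1/N)$.
\item The stationary mean response time is $\mathcal T_d+O(1/N)$, where $\mathcal T_d=1+\hat p\sum_{i\ge1}\hat s_i^d$. In particular $\mathcal T_1=1/(1-\lambda\hat p)$.
\item Both $\hat p$ and $\mathcal T_d$ are strictly decreasing in $d$.
\end{enumerate}
\end{corollary}

\begin{remark}
The limit for Po$d$ \cite{Mit96,VDK} is obtained by replacing $\hat p$ with $1$ in the formulas for $\hat s_i$ and $\mathcal T_d$. So for $d\ge2$, JIQ-Po$d$ has a smaller limiting response time than both JIQ and Po$d$. Equation~(6) in the arXiv version of \cite{WFC} repeats the $d=1$ equation for $\hat p$, apparently by a misprint. For $d\ge2$ one needs \eqref{eq:f}.
\end{remark}

\section{Mean-Field Analysis}\label{sec:mf}

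In this section we prove Theorem~\ref{thm:ode}. A \emph{driven solution} is a solution of \eqref{eq:defs}--\eqref{eq:s} from an admissible state, in which \eqref{eq:b} is replaced by an arbitrary continuous input $b(t)\in[0,r]$. It need not stay admissible. However, $s_i(t)\in[0,1]$, and $u(t)$ is the tail of a birth--death chain with birth rate $b(t)$ and death rate $\mu+ja(t)$ in state $j\ge1$ (Appendix~\ref{app:wp}). Summing \eqref{eq:u} gives
\begin{equation}\label{eq:m}
m'=b-\mu(1-p)-am=b-\mu(1-p\sigma).
\end{equation}
As functions of $m\in[0,\infty)$, both $\sigma$ and $\alpha$ are bounded, Lipschitz and nonincreasing. The ratio $\sigma/\alpha$ is also nonincreasing: it equals $r/(s_1^{-1}+\dots+s_1^{-d})$ for $m<r$ and vanishes for $m\ge r$.

\subsection{The Equilibrium}

The next lemma adapts the argument given for $d=1$ in \cite[App.~B]{WFC}.

\begin{lemma}\label{lem:eq}
The function $f$ has a continuous positive derivative on $(0,1]$, and $f=1$ has exactly one root in $(0,1)$. The state $\hat x$ is an admissible equilibrium, with $\hat m=r(1-\lambda)$ and $\hat b=\mu(1-\lambda^d\hat p)<\mu$.
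\end{lemma}
\begin{IEEEproof}
The series and its termwise derivative converge geometrically on compact subsets of $(0,1]$. Summing $(r+jp\hat\phi)g_j=r(1-\lambda^dp)g_{j-1}$ over $j\ge1$ gives
\begin{equation}\label{eq:gid}
\sum_{j\ge0}(j\hat\phi+r\lambda^d)g_j(p)=r.
\end{equation}
Hence $\sum_j(j\hat\phi+r\lambda^d)g_j'=0$. The ratio $g_j'/g_j$ is strictly decreasing in $j$, so it has negative covariance with $j\hat\phi+r\lambda^d$ under the weights $g_j/f$. This gives $f'>0$.

By \eqref{eq:gid}, $f(p)\le np+r/n$ for every $n\ge1$, so $f(0+)=0$. Also $f(1)>1$. At the root, \eqref{eq:gid} gives $\hat m=r(1-\lambda)$, consistently with $\hat s_1=\lambda$. Then $\hat a=\lambda\hat p\hat\phi$, $\hat b=\mu(1-\lambda^d\hat p)$, and the right sides of \eqref{eq:u} and \eqref{eq:s} vanish.
\end{IEEEproof}

\subsection{Comparison of Driven Solutions}

Differential inequalities for infinite sums are meant in integrated form, over every time interval.

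\begin{lemma}\label{lem:l1}
Let $y(t)$ be locally bounded in $\ell^1$ and satisfy $y'=\mathcal A(t)y+v(t)$ coordinatewise. Suppose that $\mathcal A$ is tridiagonal with nonnegative off-diagonal entries, that its $j$th column has entries $O(j)$, and that its column sums $\kappa_j(t)$ are bounded. Then $(\sum_jy_j^+)'\le\sum_j\kappa_jy_j^++\sum_jv_j^+$.
\end{lemma}
\begin{IEEEproof}
Almost everywhere, $(y_j^+)'\le(\mathcal Ay^+)_j+v_j^+$. Integrate and sum over $j\le n$. The boundary term is at most $O(n)\int|y_{n+1}|\,dt$. It tends to zero along a subsequence, because $\sum_n\int|y_n|\,dt<\infty$.
\end{IEEEproof}

Let $x$ and $\bar x$ be driven solutions with inputs $b$ and $\bar b$. Write $\delta$ for the value of a quantity at $x$ minus its value at $\bar x$. Subtracting the equations gives
\begin{align}
\delta u_j'&=b(\delta u_{j-1}-\delta u_j)-(\mu+ja)(\delta u_j-\delta u_{j+1})+\bar p_{j-1}\delta b-j\bar p_j\delta a,\label{eq:du}\\
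\delta s_i'&=1_{\{i\ge3\}}\beta_{i-1}\delta s_{i-1}-(1+\beta_i)\delta s_i+\delta s_{i+1}+\lambda(\bar s_{i-1}^d-\bar s_i^d)\delta p+1_{\{i=2\}}\lambda p\,\delta\sigma,\label{eq:ds}
\end{align}
where $0\le\beta_i\le\lambda d\max(s_i,\bar s_i)^{d-1}$. For a sign $\epsilon=\pm1$, set
\[
U_\epsilon=\sum_{j\ge1}(\epsilon\,\delta u_j)^+,\qquad S_\epsilon=\sum_{i\ge2}(-\epsilon\,\delta s_i)^+,\qquad U=U_++U_-,\qquad S=S_++S_-.
\]

\begin{lemma}\label{lem:comp}
Any two driven solutions satisfy
\begin{equation}\label{eq:U}
U_\epsilon'\le(\epsilon\delta b)^+-a\big[U_\epsilon-(\epsilon\delta m)^+\big]-\mu\big[\bar\sigma(-\epsilon\delta p)^++p(-\epsilon\delta\sigma)^+\big].
\end{equation}
If $\bar x$ stays admissible, then also
\begin{equation}\label{eq:US}
(U_\epsilon+rS_\epsilon)'\le(\epsilon\delta b)^+-r(-\epsilon\delta s_2)^+.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The column sums in \eqref{eq:du} are $-a-\mu1_{\{j=1\}}$, and $\delta u_1=-\delta p$. By Lemma~\ref{lem:l1},
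\[
U_\epsilon'\le-aU_\epsilon-\mu(-\epsilon\delta p)^++(\epsilon\delta b)^++(-\epsilon\bar m\,\delta a)^+.
\]
Now $-\bar m\,\delta a=-\mu(1-\bar\sigma)\delta p+\mu p\,\bar m(\bar\alpha-\alpha)$. The quantity $\bar m(\bar\alpha-\alpha)=\alpha\,\delta m+\delta\sigma$ has the sign of $\delta m$, and $\delta\sigma$ has the opposite sign. Therefore
\[
(-\epsilon\bar m\,\delta a)^+\le\mu(1-\bar\sigma)(-\epsilon\delta p)^++a(\epsilon\delta m)^+-\mu p(-\epsilon\delta\sigma)^+,
\]
which proves \eqref{eq:U}.

If $\bar x$ is admissible, the numbers $\bar s_{i-1}^d-\bar s_i^d$, $i\ge2$, are nonnegative and sum to $\bar\sigma$. Lemma~\ref{lem:l1} and \eqref{eq:ds} then give
\[
S_\epsilon'\le-(-\epsilon\delta s_2)^++\lambda\big[\bar\sigma(-\epsilon\delta p)^++p(-\epsilon\delta\sigma)^+\big].
\]
Multiply by $r$, add \eqref{eq:U}, and use $U_\epsilon\ge(\epsilon\delta m)^+$.
\end{IEEEproof}

\subsection{The Gain Bound}

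Write $\|\cdot\|_T$ and $\langle\cdot,\cdot\rangle_T$ for the norm and inner product of $L^2[0,T]$.

\begin{lemma}\label{lem:gain}
A driven solution started at $\hat x$ satisfies $s_i(t)\le\lambda^{i-1}$ and
\[
r\|s_2-\hat s_2\|_T\le\|b-\hat b\|_T\qquad\text{for all }T>0.
\]
\end{lemma}
\begin{IEEEproof}
We first construct a stationary solution $x^\zeta$ for each constant input $\zeta\in[0,\mu)$. For $a\in[0,\lambda d]$, compute $\mu p\alpha$ from the stationary law of the birth--death chain with rates $\zeta$ and $\mu+ja$. This is a continuous map from $[0,\lambda d]$ into $(0,\lambda d]$, so it has a fixed point. Let $u^\zeta$ be the corresponding tail. By \eqref{eq:m}, $\mu p^\zeta\sigma^\zeta=\mu-\zeta>0$, so $m^\zeta<r$. Setting $s_i^\zeta=\lambda p^\zeta(s_{i-1}^\zeta)^d$ gives an admissible stationary solution with $rs_2^\zeta=\mu-\zeta$. For $\zeta=\hat b$ we take $x^\zeta=\hat x$.

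These solutions are ordered. For $\zeta<\zeta'$, apply \eqref{eq:U} to $x^\zeta$ and $x^{\zeta'}$ with $\epsilon=+1$. Both brackets are nonnegative, so both vanish. The second gives $\delta\sigma\ge0$, hence $\delta m\le0$, and the first then gives $U_+=0$. Thus $u^\zeta\le u^{\zeta'}$, and by the recursion $s^\zeta\ge s^{\zeta'}$.

Now let $x$ be the given solution and put $o=\mu-rs_2$. Apply \eqref{eq:US} with $\bar x=x^\zeta$, taking $\epsilon=+1$ for $\zeta\ge\hat b$ and $\epsilon=-1$ for $\zeta<\hat b$. By the ordering, $U_\epsilon+rS_\epsilon$ vanishes at time $0$. Hence
\begin{equation}\label{eq:kr}
\int_0^T(\epsilon(o-\zeta))^+dt\le\int_0^T(\epsilon(b-\zeta))^+dt.
\end{equation}
For $\zeta=0$, \eqref{eq:US} also gives $S_-\equiv0$. So $s_i\le s_i^0\le\lambda^{i-1}$, and in particular $o\in[0,\mu]$. Integrating \eqref{eq:kr} over $\zeta\in[0,\mu)$ gives $\frac12\|o-\hat b\|_T^2\le\frac12\|b-\hat b\|_T^2$. Finally, $o-\hat b=-r(s_2-\hat s_2)$.
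\end{IEEEproof}

\subsection{Passivity of the I-Queues}

The following lemma is the central step.

\begin{lemma}\label{lem:pass}
A driven solution started at $\hat x$ satisfies $\langle b-\hat b,\,m-\hat m\rangle_T\ge0$ for all $T>0$.
\end{lemma}

We will write the I-queue length as a Poisson variable with a random mean $W$. The input then acts on $W$ by translation, so it drops out of every translation-invariant functional of the law of $W$. We combine two such functionals by means of the next inequality, which is proved in Appendix~\ref{app:ineq}.

\begin{lemma}\label{lem:ineq}
Fix $\theta\in(0,1/2]$ and $\omega>0$. For $\gamma\ge0$ put $z=\theta\gamma$ and $\xi=z-\theta$, and let
\begin{align*}
R(k)&=\frac{1-\theta}{A}+A\big[1-\theta+z(\gamma-k)\big]-(1-\theta)(1+k),\\
\Theta(k)&=X-2-\xi-\omega y+k\Big[\frac{(1+\omega y)^2}{X}-\omega y+\frac{\omega y^2}2\Big]+(1-y)R(k).
\end{align*}
There is a piecewise continuous function $k(\gamma)\ge0$ with $(\gamma-k(\gamma))(\gamma-1)\ge0$ such that $\Theta(k(\gamma))\ge0$ whenever $A>0$, $y\le1$, $X>0$ and $X\ge z(1+\omega)$.
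\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:pass}]
\emph{Step 1: Poisson representation.} Let $W(t)\ge0$ follow $W'=b(t)-a(t)W$ between jumps. At rate $\mu$ let it jump to $(W-\mathcal E)^+$, where $\mathcal E$ is an independent exponential of mean $1$. The functions $\pi_j(w)=\PP(\mathrm{Poisson}(w)\ge j)$ satisfy, for $j\ge1$,
\[
\pi_j'=\pi_{j-1}-\pi_j,\qquad w\pi_j'=j(\pi_j-\pi_{j+1}),\qquad \E\pi_j((w-\mathcal E)^+)=\pi_{j+1}(w).
\]
So $\E\pi_j(W(t))$ solves the linear system \eqref{eq:u} with the given $a(t)$ and $b(t)$. For $w\ge0$ define
\[
F(w)=\PP(W>w),\qquad G(w)=\PP(W-\mathcal E>w),\qquad H(w)=\E[e^{w-W};W>w].
\]
Then $H=F-G=-G'$ almost everywhere, and for smooth $g$,
\begin{equation}\label{eq:jump}
\E\big[g(W)-g((W-\mathcal E)^+)\big]=\int_0^\infty g'(w)H(w)\,dw.
\end{equation}

To choose $W(0)$, let $\ell=\hat b/\hat a$ and define on $[0,\ell)$
\[
h(w)=h(0)e^w(1-w/\ell)^{\mu/\hat a},\qquad \nu(w)=\frac{\mu h(w)}{\hat b-\hat aw}.
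\]
Choose $h(0)$ so that $\nu$ is a probability density, and let $\hat W$ have this density. Since $h'=h-\nu$ and $h(\ell)=0$, we have $\hat H=h$. By \eqref{eq:jump} and $(\hat b-\hat aw)\nu=\mu h$, the sequence $\E\pi_j(\hat W)$ is a stationary tail for the birth--death chain with parameters $(\hat a,\hat b)$. It therefore equals $\hat u$.

Take $W(0)=\hat W$. Lemma~\ref{lem:l1} gives $u_j(t)=\E\pi_j(W(t))$ for all $t$. The process $W$ is bounded on bounded time intervals, and
\[
m=\E W>0,\qquad p=\E e^{-W},\qquad \int_0^\infty H=G(0)=1-p,\qquad \int_0^\infty G=m-1+p.
\]
Moreover $h(0)=\hat p$, and $h$ is decreasing because $\hat b<\mu$ implies $\nu>h$.

\emph{Step 2: Two functionals.} Let $V=\operatorname{Var}W$. By \eqref{eq:jump}, $(\E W^2)'=2bm-2a\E W^2-2\mu(m-1+p)$. With \eqref{eq:m} this gives
\begin{equation}\label{eq:V}
\frac{V'}{2\mu}=1-p-p(m+\alpha V).
\end{equation}
Let $\hat F^{-1}:[0,1]\to[0,\ell]$ be the decreasing inverse of $\hat F$, and define
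\[
\Gamma(v)=\int_0^v(\hat F^{-1}(\eta)-\hat m)\,d\eta,\qquad \Lambda=\int_0^\infty\Gamma(F(w))\,dw,\qquad \gamma=\Lambda/\hat V.
\]
The function $\Gamma$ is concave and $C^1$, and it vanishes at $0$ and $1$. By Fubini's theorem, $\Lambda$ is the covariance of $W$ and $\hat W$ when they are coupled through their quantiles. Hence
\begin{equation}\label{eq:CS}
\gamma\ge0,\qquad \gamma(0)=1,\qquad V\ge\gamma^2\hat V.
\end{equation}

Let $\Phi_t$ be the flow of $w'=b-aw$ on $\mathbb R$. It is affine with slope $\exp(-\int_0^ta)$. Extend $F$ by $1$ and $H$ by $0$ to $w<0$. The indicator of $\{W(t)>\Phi_t(v)\}$ changes only at jumps, so $\partial_t[F_t(\Phi_t(v))]=-\mu H_t(\Phi_t(v))$ for almost every $t$. Substituting $w=\Phi_t(v)$ in the integral shows that $\Lambda$ is locally Lipschitz, with
\begin{equation}\label{eq:Lam}
\Lambda'=-a\Lambda+\mu\hat m(1-p)-\mu\int_0^\infty\chi H\,dw,\qquad \chi(w)=\hat F^{-1}(F(w)).
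\end{equation}

\emph{Step 3: A lower bound for $\Lambda'$.} Integrate $\mu h=(\hat b-\hat aw)\nu$ from $w$ to $\ell$, and use $\hat b-\hat a\hat m=\mu(1-\hat p)$. This gives $\hat G=(1-\hat p)\hat F-\hat p\hat\alpha\Gamma(\hat F)$, that is, $h=\hat p[\hat F+\hat\alpha\Gamma(\hat F)]$. Since also $h\le\hat F$,
\begin{equation}\label{eq:D}
D:=\int_0^\infty h(\chi(w))\,dw=\hat p(m+\hat\alpha\Lambda),\qquad 0<D\le m.
\end{equation}

Extend $\hat G$ to $w<0$ by $\hat G(w)=1-\hat p-\hat pw$. It is then convex and strictly decreasing on $(-\infty,\ell]$. Where $F(w)>0$, put $\psi(w)=\hat G^{-1}(G(w))$. Convexity gives
\[
G=\hat G(\psi)\ge\hat G(\chi)-h(\chi)(\psi-\chi)=F-h(\chi)(1+\psi-\chi).
\]
Thus $1+\psi-\chi\ge H/h(\chi)$. By the Cauchy--Schwarz inequality on $\{F>0\}$,
\[
\int(1+\psi-\chi)H\,dw\ge\int\frac{H^2}{h(\chi)}\,dw\ge\frac{(1-p)^2}{D}.
\]
Convexity also gives $\hat G^{-1}(v)\ge(1-\hat p-v)/\hat p$, with equality for $v\ge1-\hat p$. Since $\int_0^{1-\hat p}\hat G^{-1}=\hat m-1+\hat p$, it follows for either sign of $p-\hat p$ that
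\[
\int\psi H\,dw=\int_0^{1-p}\hat G^{-1}(v)\,dv\le\hat m-1+\hat p-\frac{(p-\hat p)^2}{2\hat p}.
\]
Inserting the last two displays in \eqref{eq:Lam} yields
\begin{equation}\label{eq:Lam2}
\frac{\Lambda'}{\mu}\ge\frac{(1-p)^2}{D}+(p-\hat p)+\frac{(p-\hat p)^2}{2\hat p}-p(\hat m+\alpha\Lambda).
\end{equation}

\emph{Step 4: Combining the estimates.} Put
\[
\theta=\frac{\hat p\hat\alpha\hat V}{1-\hat p},\qquad \omega=\frac{\hat p}{1-\hat p},\qquad y=1-\frac p{\hat p},\qquad X=\frac D{1-\hat p},\qquad A=\frac\alpha{\hat\alpha}.
\]
At time $0$, \eqref{eq:D} reads $1-\hat p=\hat p(\hat m+\hat\alpha\hat V)$, so $\hat p\hat m=(1-\hat p)(1-\theta)$. From $\hat G(w)\ge(1-\hat p-\hat pw)^+$ we get
\[
\hat m\ge1-\hat p+\frac{(1-\hat p)^2}{2\hat p}\ge\frac{1-\hat p}{2\hat p}.
\]
Hence $0<\theta\le1/2$. With $z=\theta\gamma$ we have $D=\hat pm+(1-\hat p)z$. Since $m\ge D$, this gives $D\ge z$, that is, $X\ge z(1+\omega)$. So Lemma~\ref{lem:ineq} applies. Let $k=k(\gamma)$.

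The functions $\alpha$ and $\sigma/\alpha$ are nonincreasing in $m$, and $m\alpha$ is nondecreasing. Therefore $A$ lies between $1$ and $\sigma/\hat\sigma$, and $1/A$ lies between $1$ and $m/\hat m$. Consequently
\[
(m-\hat m)(1-\sigma/\hat\sigma)\ge\hat m(A+1/A-2).
\]
Write $Q=(p\sigma/\hat\sigma-\hat p)(m-\hat m)$. By \eqref{eq:V} and \eqref{eq:CS},
\begin{align*}
-\frac{V'}{2\mu}-Q&\ge\hat p(m-\hat m)-(1-p)+p\hat m(A+1/A-1)+p\alpha\gamma^2\hat V\\
&=(1-\hat p)\Big\{X-2-\xi-\omega y+(1-y)\big[(1-\theta)(A+1/A-1)+Az\gamma\big]\Big\}.
\end{align*}
In the same variables, \eqref{eq:Lam2} reads
\[
\frac{\Lambda'}\mu\ge(1-\hat p)\Big\{\frac{(1+\omega y)^2}X-\omega y+\frac{\omega y^2}2-(1-y)(1-\theta+Az)\Big\}.
\]
Adding $k$ times this to the previous inequality gives $(k\Lambda'-V'/2)/\mu-Q\ge(1-\hat p)\Theta(k)\ge0$. By \eqref{eq:m},
\[
(b-\hat b)(m-\hat m)=m'(m-\hat m)-\mu\hat\sigma Q\ge m'(m-\hat m)+\hat\sigma(V'/2-k\Lambda').
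\]
Integrating and using \eqref{eq:CS}, we conclude that
\[
\langle b-\hat b,m-\hat m\rangle_T\ge\hat\sigma\Big[\frac{V(T)-\hat V}2-\hat V\int_1^{\gamma(T)}k(v)\,dv\Big]\ge\hat\sigma\hat V\int_1^{\gamma(T)}(v-k(v))\,dv\ge0.
\]
\end{IEEEproof}

\subsection{Global Exponential Stability}

We first control long server queues. Let
\[
Z=\sum_{i\ge0}\rho^iq_i=1+(1-\rho^{-1})\sum_{i\ge1}\rho^is_i.
\]
Under \eqref{eq:u}--\eqref{eq:b} we have $s_i'=\lambda_i-\lambda_{i+1}-q_i$ for $i\ge1$, where $\lambda_1=\lambda$ and $\lambda_i=\lambda ps_{i-1}^d$ for $i\ge2$. Since $\lambda_i\le\lambda s_{i-1}$, summation by parts gives
\begin{equation}\label{eq:Z}
Z'\le(1-\rho^{-1})\big[1-(1-\lambda\rho)Z\big].
\end{equation}
Put $Z_0=2/(1-\lambda\rho)$. Then $\hat Z\le Z_0/2$, the set $\{Z\le Z_0\}$ is forward invariant, and $s_i\le Z_0\rho^{-i}$ on this set.

\begin{lemma}\label{lem:serv}
If two driven solutions satisfy $s_i,\bar s_i\le Z_0\rho^{-i}$ for all $i\ge2$ and $t\ge0$, then
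\[
\sum_{i\ge2}\rho^i|\delta s_i(t)|\le Ce^{-ct}\|\delta x(0)\|+C\int_0^te^{-c(t-\tau)}U(\tau)\,d\tau.
\]
\end{lemma}
\begin{IEEEproof}
Choose $i_0\ge2$ with $Z_0\rho^{-i_0}\le1/2$. In \eqref{eq:ds}, $\beta_i\le\lambda d$ for all $i$, and $\beta_i\le\lambda$ for $i\ge i_0$. Let $v_1=1$, let $v_i=v_{i-1}/d$ for $2\le i<i_0$, and let $v_i=\rho v_{i-1}$ for $i\ge i_0$. Put $w_i=v_1+\dots+v_{i-1}$. Both $w_i$ and $v_{i-1}$ are comparable to $\rho^i$.

The equations for $w_i\delta s_i$ have column sums
\[
(\beta_iv_i-v_{i-1})/w_i\le-(1-\lambda\rho)v_{i-1}/w_i\le-c,
\]
and their forcing term has $\ell^1$ norm at most $CU$. Apply Lemma~\ref{lem:l1} with both signs.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ode}]
Put $\Delta=\|x(0)-\hat x\|$, and assume for now that $Z(0)\le Z_0$.

\emph{Step 1: Lower bounds.} Since $m\le r$, the birth--death chain is at most $2r$ with probability at least $1/2$ at any time. Its birth rate is at most $r$, and its death rate is at least $\mu$. Also $s_1'\ge\lambda-(1+\lambda)s_1$. Hence for $t\ge1$,
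\begin{equation}\label{eq:low}
p(t)\ge\tfrac12e^{-r}\,\PP(\mathrm{Poisson}(\mu)\ge2r),\qquad s_1(t)\ge c.
\end{equation}

\emph{Step 2: Forgetting the initial state.} Let $\bar x$ be the driven solution that starts at $\hat x$ and has the input $b=rq_1$ generated by $x$. Summing \eqref{eq:U} over both signs gives
\[
U'\le-a(U-|\delta m|)-\mu p|\delta\sigma|.
\]
In particular $|\delta m|\le U\le U(0)\le2r$. It follows that
\[
|\delta\sigma|\ge s_1^{d-1}\min(|\delta m|/r,\,s_1)\ge\sigma|\delta m|/(2r).
\]
Since $a\ge\lambda p$, we obtain $U'\le-\lambda p\sigma U/2$. By \eqref{eq:low}, $U(t)\le C\Delta e^{-ct}$. Lemma~\ref{lem:gain} gives $\bar s_i\le\lambda^{i-1}\le\rho^{-i}$ for $i\ge2$, so Lemma~\ref{lem:serv} applies and
\begin{equation}\label{eq:shadow}
\|x(t)-\bar x(t)\|\le C\Delta e^{-ct}.
\end{equation}

\emph{Step 3: Closing the loop.} Let $\varepsilon=(m-\bar m)+r(s_2-\bar s_2)$. By \eqref{eq:b},
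\[
-r(\bar s_2-\hat s_2)=(b-\hat b)+(\bar m-\hat m+\varepsilon).
\]
Take squared $L^2[0,T]$ norms, and apply Lemmas~\ref{lem:gain} and~\ref{lem:pass} to $\bar x$. This gives
\begin{equation}\label{eq:loop}
\|\bar m-\hat m+\varepsilon\|_T^2\le-2\langle b-\hat b,\varepsilon\rangle_T.
\end{equation}
From now on $U$ and $S$ refer to the pair $(x,\hat x)$. By \eqref{eq:US} and \eqref{eq:b},
\begin{equation}\label{eq:grow}
(U+rS)'\le|m-\hat m|\le U.
\end{equation}
Put $Y=\|m-\hat m\|_T$. For $t\le T$ we get $|b-\hat b|\le U+rS\le C\Delta+\sqrt t\,Y$. Now \eqref{eq:shadow} and \eqref{eq:loop} yield $Y^2\le C\Delta^2+C\Delta Y$. Thus $\|m-\hat m\|_T\le C\Delta$, uniformly in $T$.

\emph{Step 4: The whole state.} By \eqref{eq:m}, $b-\hat b=m'-\mu[\hat\sigma(p-\hat p)+p(\sigma-\hat\sigma)]$. So \eqref{eq:U}, summed over both signs, gives
\[
U'\le-aU+|m'|+C|m-\hat m|.
\]
Let $I_T^2=\int_0^T\|x-\hat x\|^2dt$. By \eqref{eq:low}, Lemma~\ref{lem:serv}, Young's convolution inequality and Step~3, we have $I_T\le C\Delta+C\|m'\|_T$.

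The derivative $m''$ is a polynomial in $u_1,u_2,s_1,s_2,s_3$ that vanishes at $\hat x$. Hence $\|m''\|_T\le CI_T$. For each $\eta>0$, the standard interpolation inequality
\[
\|m'\|_T\le\eta\|m''\|_T+C_\eta\|m-\hat m\|_T
\]
holds uniformly in $T\ge1$. Choosing $\eta$ small gives $I_T\le C\Delta$.

\emph{Step 5: Exponential decay.} Let $J(t)=\int_t^\infty\|x-\hat x\|^2d\tau$. Step~4, restarted at time $t$, gives $J(t)\le C\|x(t)-\hat x\|^2=-CJ'(t)$. So $J(t)\le C\Delta^2e^{-ct}$. By \eqref{eq:grow} and Lemma~\ref{lem:serv}, $\|x-\hat x\|$ grows by at most a constant factor within a unit of time. Hence $\|x(t+1)-\hat x\|^2\le CJ(t)$, and the theorem follows when $Z(0)\le Z_0$.

Suppose finally that $Z(0)>Z_0$. As long as $Z(t)\ge Z_0$, \eqref{eq:Z} gives
\[
\|x(t)-\hat x\|\le C\big(Z(t)-Z_0/2\big)\le Ce^{-ct}\big(Z(0)-\hat Z\big)\le C\Delta e^{-ct}.
\]
Once $Z$ reaches $Z_0$, the previous case applies.
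\end{IEEEproof}

\section{Accuracy for Finite Systems}\label{sec:finite}

In this section we prove Theorem~\ref{thm:N} and Corollary~\ref{cor:main}. The symbols $u_j,s_i,p,a,b$ now refer to the stationary finite system.

\subsection{Uniform Tail Bounds}

\begin{lemma}\label{lem:tails}
The finite system is positive recurrent. Uniformly in $N$, we have $\E s_i\le C\lambda^{9i/10}$, $\E p\ge c$ and $\E u_j\le C(1+j)^{-12}$.
\end{lemma}
\begin{IEEEproof}
The chain of queue lengths and I-queue memberships is irreducible and has bounded rates. The drift bound \eqref{eq:Z} holds for its generator, also with $\rho$ replaced by $\lambda^{-9/10}$. The Foster--Lyapunov criterion gives positive recurrence and the bound on $\E s_i$.

From any initial state, the argument for \eqref{eq:low}, applied to each I-queue, gives $\E p(t)\ge c$ for $t\ge1$. Let $\tau$ be the time at which a given idle server receives a task. Its hazard rate is at least $\lambda p(t)$, so
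\[
\PP(\tau\le2)\ge\E\int_0^{2\wedge\tau}\lambda p\,dt\ge\lambda c-2\PP(\tau\le2).
\]
Put $c_1=\lambda c/3$. By the strong Markov property, an idle period exceeds $2n$ with probability at most $(1-c_1)^n$, given the past at its start.

Fix an I-queue in the two-sided stationary process. Let $B_n$ count its members at time $0$ whose current idle period began in $(-2n-2,-2n]$. Servers join it at rate at most $r$. So $B_n$ is stochastically at most $\mathrm{Poisson}(2r)$, and $\PP(B_n\ge1)\le2r(1-c_1)^n$. By the Cauchy--Schwarz inequality, $\|B_n\|_{L^{12}}\le C(1-c_1)^{n/24}$. The length $\sum_nB_n$ therefore has a bounded twelfth moment. By symmetry its tail is $\E u_j$.
\end{IEEEproof}

\subsection{Mean-Square Error}

\begin{IEEEproof}[Proof of \eqref{eq:mse}]
Fix $T$ so that the factor $Ce^{-cT}$ in Theorem~\ref{thm:ode} is at most $1/2$. Let $\bar x$ solve \eqref{eq:u}--\eqref{eq:b} from $x^N(0)$, and let $\Xi=(\Xi^u,\Xi^s)$ be the martingale part of $x^N$.

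Each coordinate has jumps of size $O(1/N)$. Their intensity is at most $CN$, because $jp_j\le r$. In stationarity, upward and downward jumps have the same mean rate. So the mean intensity is at most $CN\E u_{j-1}$ for $u_j$, and at most $CN\E s_{i-1}$ for $s_i$. The number of jumps in $[0,T]$ thus has second moment at most $CN^2\E u_{j-1}$ or $CN^2\E s_{i-1}$, respectively. The Burkholder--Davis--Gundy inequality gives, for $t\le T$,
\[
\E\,\Xi_j^u(t)^4\le CN^{-2}\E u_{j-1},\qquad \E\,\Xi_i^s(t)^4\le CN^{-2}\E s_{i-1}.
\]
Put $\mathcal M=\sum_jj|\Xi_j^u|+\sum_i\rho^i|\Xi_i^s|$. Since $\rho\lambda^{9/40}<1$, Lemma~\ref{lem:tails} and Minkowski's inequality give
\begin{equation}\label{eq:L4}
\sup_{t\le T}\|\mathcal M(t)\|_{L^4}\le CN^{-1/2},\qquad \|Z(x^N(0))\|_{L^4}\le C.
\end{equation}

Let $\delta x=x^N-\bar x$. The coordinates of $\delta x-\Xi$ are absolutely continuous, with derivatives given by the right sides of \eqref{eq:du} and \eqref{eq:ds}. The tridiagonal operators in these equations map $\Xi$ to a vector of $\ell^1$ norm at most $C\mathcal M$. The remaining terms have $\ell^1$ norm at most $C\|\delta x\|_{\ell^1}$. Lemma~\ref{lem:l1} and Gronwall's inequality give
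\[
\|\delta x(t)\|_{\ell^1}\le\mathcal M(t)+C\int_0^t\mathcal M\,d\tau,\qquad t\le T.
\]
In the weighted norm, the tridiagonal part of \eqref{eq:ds} is bounded. The other terms are at most $CZ(\bar x(t))\|\delta x\|_{\ell^1}$, and $Z(\bar x(t))\le CZ(x^N(0))$ by \eqref{eq:Z}. A second use of Gronwall's inequality gives
\[
\|\delta x(T)\|\le\mathcal M(T)+CZ(x^N(0))\int_0^T\mathcal M\,dt.
\]
By \eqref{eq:L4}, the right side has $L^2$ norm at most $CN^{-1/2}$. Let $e_N=(\E\|x^N-\hat x\|^2)^{1/2}$, which is finite. Stationarity and the choice of $T$ give $e_N\le e_N/2+CN^{-1/2}$. This proves the upper bound.

For the lower bound, let $L=\sum_{i\ge1}s_i$. It increases by $1/N$ at rate $\lambda N$ and decreases by $1/N$ at rate $Ns_1$. The stationary equations for $L$ and $L^2$ give $\E s_1=\lambda$ and
\[
\E[(L-\hat L)(s_1-\lambda)]=\lambda/N.
\]
Each factor is at most $C\|x^N-\hat x\|$ in absolute value.
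\end{IEEEproof}

\subsection{Bias, Independence and Response Time}

\begin{IEEEproof}[Proof of \eqref{eq:bias}]
Let $P=\E p\ge c$. Recall that $a=\lambda p\phi(s_1)$, and that $\E b=\mu\E(1-ps_1^d)$ by \eqref{eq:m}. Taylor expansion, $\E s_1=\lambda$ and \eqref{eq:mse} give
\[
\E a=\lambda P\hat\phi+O(1/N),\qquad \E b=\mu(1-\lambda^dP)+O(1/N).
\]
By \eqref{eq:mse}, also $\sum_j(|\operatorname{Cov}(a,p_j)|+|\operatorname{Cov}(b,p_j)|)\le C/N$. Divide the balance equation $\E[bp_{j-1}]=\E[(\mu+ja)p_j]$ by $\mu+j\lambda P\hat\phi$ to get
\[
\E p_j=\frac{r(1-\lambda^dP)}{r+jP\hat\phi}\,\E p_{j-1}+\varepsilon_j,\qquad \sum_j|\varepsilon_j|\le C/N.
\]
The multipliers are at most $1-c$, so $\sum_j|\E p_j-g_j(P)|\le C/N$. In particular $|f(P)-1|\le C/N$, and Lemma~\ref{lem:eq} gives $|P-\hat p|\le C/N$. Since $\sum_j|g_j'|$ is bounded on $[c,1]$, this bounds the first sum in \eqref{eq:bias}.

For $i\ge2$, summing the stationary equations from level $i$ upward gives $\E s_i=\lambda\E[ps_{i-1}^d]$. Expanding at $\hat x$ yields
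\[
|\E s_i-\hat s_i|\le\lambda d\,\hat s_{i-1}^{d-1}|\E s_{i-1}-\hat s_{i-1}|+|P-\hat p|\,\hat s_{i-1}+C\,\E\big[\|x^N-\hat x\|\,|s_{i-1}-\hat s_{i-1}|\big].
\]
The last two terms sum over $i$ to $O(1/N)$. The multiplier is at most $\lambda$ for all large $i$, and $\E s_1=\hat s_1$. This bounds the second sum.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:main}]
1) The servers are exchangeable, so the probability equals $\E\prod_lq_{z_l}+O(n^2/N)$, where $q_{(0,j)}=jp_j/r$. Expand the product at $\hat x$. The linear terms are $O(1/N)$ by \eqref{eq:bias}, and the remainder is $O(1/N)$ by \eqref{eq:mse}.

2) By Little's law the mean response time is $\lambda^{-1}\sum_{i\ge1}\E s_i$. Apply \eqref{eq:bias} and the recursion for $\hat s_i$.

3) Let $\tilde d>d$, mark its equilibrium by a tilde, and suppose that $\tilde p\ge\hat p$. Then $\tilde p\tilde\phi>\hat p\hat\phi$. By \eqref{eq:f}, the sequence $\tilde p_j/\hat p_j$ is strictly log-concave, and it starts at a value at least $1$. So $\tilde p_j-\hat p_j$ changes sign exactly once. This is impossible, since both distributions have mean $r(1-\lambda)$. Hence $\tilde p<\hat p$. By induction $\tilde s_i<\hat s_i$ for $i\ge2$, and so $\mathcal T_{\tilde d}<\mathcal T_d$.
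\end{IEEEproof}

\section{Conclusions}\label{sec:concl}

For distributed JIQ and JIQ-Po$d$ with delete requests, Poisson arrivals and exponential service times, the mean-field equilibrium attracts every admissible state exponentially fast at every load below one. It predicts the stationary queue-length distribution and mean response time of a finite system up to $O(1/N)$. We have not determined how the constants behave as $\lambda\to1$ or $r\to\infty$. General service times and the model without delete requests are not covered by our proofs.

\appendices

\section{Well-Posedness}\label{app:wp}

Given bounded continuous $a(t),b(t)\ge0$ with $b\le r$, equation \eqref{eq:u} is solved by the tail of a birth--death chain whose mean is at most $m(0)+rt$. By \eqref{eq:du} and Lemma~\ref{lem:l1}, two such solutions with the same initial value differ in $\ell^1$ by at most $\int_0^t(|\delta b|+\bar m|\delta a|)\,d\tau$.

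In \eqref{eq:s}, temporarily truncate $s_i$ to $[0,1]$ inside the powers. The right side is then locally Lipschitz in $\|\cdot\|$ and has linear growth. For the closed system, temporarily use $b=r\min\{1,q_1^+\}$. Since $a$ and $b$ are Lipschitz functions of the state, Picard iteration gives a unique global solution of both the driven and the closed system. Gronwall's inequality for $\sum_i[(-s_i)^++(s_i-1)^+]$ shows that $s_i\in[0,1]$.

In the closed system, $m\ge r$ forces $b=0$ and $m'<0$, so $m\le r$ for all time. Write $\lambda p(s_i^d-s_{i+1}^d)=\eta_iq_i$ with $\eta_i\in[0,\lambda d]$. Then
\[
q_1'=\lambda(1-p\sigma)-q_1^+-\eta_1q_1+q_2,\qquad q_i'=\eta_{i-1}q_{i-1}-(1+\eta_i)q_i+q_{i+1}\quad(i\ge2).
\]
Lemma~\ref{lem:l1}, applied to $-q$, shows that $q_i\ge0$. Thus the solution is admissible and the truncations are inactive.

\section{Proof of Lemma~\ref{lem:ineq}}\label{app:ineq}

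Let $z_0=9/4$ if $\theta\le1/3$, and $z_0=2$ if $\theta>1/3$.

\emph{Case 1: $z\ge z_0$.} Put $\beta=2-\theta$ and $k=\beta z$. Then $\gamma>1$ and $\gamma-k=(1-\theta)^2\gamma\ge0$. Since $4\theta(1-\theta)\le1$, we have $z(\gamma-k)\ge4z^2(1-\theta)^3$. The inequality of arithmetic and geometric means gives
\[
R(k)\ge(1-\theta)\big[4z(1-\theta)-1-k\big]=(1-\theta)\big[(2-3\theta)z-1\big]\ge0.
\]
Next use $(1+\omega y)^2/X\ge2(1+\omega y)/z-X/z^2$. The coefficient of $X$ in the resulting bound for $\Theta$ is $1-\beta/z\ge0$, so we may replace $X$ by $z(1+\omega)$. The terms without $\omega$ cancel, leaving
\[
\Theta(k)\ge\omega\Big[z-\beta-(\beta z+1-2\beta)y+\frac{\beta z}2y^2\Big].
\]
The discriminant of this quadratic in $y$ is
\[
(2\beta-1)^2-\beta z\big[(2-\beta)z+2\beta-2\big]\le(2\beta-1)^2-2\beta z.
\]
For $\beta\in[3/2,2]$, the ratio $(2\beta-1)^2/(2\beta)$ is at most $9/4$, and it is at most $49/30$ when $\beta\le5/3$. So the discriminant is nonpositive and $\Theta(k)\ge0$.

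\emph{Case 2: $z<z_0$.} Put $\kappa=1+\xi/2$, which is positive. Let $y_0=2\xi^2/(2+\xi)^2$ if $\xi>0$, and $y_0=0$ otherwise. Put $K=1/(1-y_0)$. We claim that
\begin{equation}\label{eq:Rb}
R(1)\ge K\xi,\qquad R(\kappa^2)\ge0.
\end{equation}
For any real $v$, the inequality of arithmetic and geometric means shows that
\begin{equation}\label{eq:crit}
4z(\gamma-k)\ge(1-\theta)(4v+v^2)\quad\Longrightarrow\quad R(k)\ge(1-\theta)(1+v-k).
\end{equation}

For $k=1$ take $v=K\xi/(1-\theta)$. We have $z(\gamma-1)=\xi+\xi^2/\theta$ and $(K-1)\xi=Ky_0\xi\le K\xi^2/4$. So the hypothesis of \eqref{eq:crit} follows from
\[
4/\theta\ge K+K^2/(1-\theta).
\]
If $\theta>1/3$, then $\xi<5/3$ and $K<7/4$, so the right side is below $63/8<8\le4/\theta$. If $\theta\le1/3$, then $\xi<9/4$ and $K<7/3$, so the right side is below $21/2<12\le4/\theta$.

For $k=\kappa^2$ take $v=\kappa^2-1=\xi+\xi^2/4$. Here
\[
z(\gamma-k)=(1-\theta)(\xi+\xi^2/\theta)-z\xi^2/4,
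\]
so the hypothesis of \eqref{eq:crit} follows from
\[
4/\theta\ge1+(1+\xi/4)^2+z/(1-\theta).
\]
The right side is at most $1+(25/16)^2+9/2<8$. This proves \eqref{eq:Rb}.

Now use $X+k(1+\omega y)^2/X\ge2\sqrt k\,(1+\omega y)$, together with \eqref{eq:Rb} and $y\le1$:
\begin{align*}
\Theta(1)&\ge-\xi+(1-y)K\xi=-K\xi(y-y_0),\\
\Theta(\kappa^2)&\ge\omega\Big(\frac{\kappa^2y^2}2-\frac{\xi^2y}4\Big)\ge\frac{\omega|\xi|}4\,\xi(y-y_0).
\end{align*}
The last step bounds a convex quadratic by its tangent at its root $y_0$. Since $\Theta$ is affine in $k$, the choice
\[
k=\frac{\omega|\xi|/4+K\kappa^2}{\omega|\xi|/4+K}
\]
gives $\Theta(k)\ge0$. This $k$ depends only on $\gamma,\theta,\omega$, and it lies between $1$ and $\kappa^2$. Finally,
\[
\kappa^2-1=\theta(1+\xi/4)(\gamma-1),\qquad 0<\theta(1+\xi/4)<1.
\]
So $\kappa^2$, and hence $k$, lies between $1$ and $\gamma$. This completes the proof.

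\end{document}
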